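# When Does Random Coordinate Minimization with Transverse Directions Settle on a Single Minimizer?

Claude

*Autonomous unpublished manuscript*

***Abstract*— The random coordinate minimization method with eventual transverse directions approaches the solution set $\mathcal A$ of a polynomial problem in $\mathbb R^n$, but its iterates may jump between solutions. In this paper, we ask whether the jumps ever stop. We first consider a strongly convex objective whose minimum is attained, with nonzero gradient, on a smooth part of the boundary of the feasible set. If $\dim\mathcal A\le n-3$, the trajectory has finite length almost surely, however degenerate the minimizers are. If $\dim\mathcal A=n-2$ and the growth is quadratic, almost every run that does not hit $\mathcal A$ exactly clusters on the whole $(n-2)$-dimensional part of $\mathcal A$. For general problems with compact sublevel sets, finitely many solutions and a constraint qualification, the iterates converge almost surely if the growth order is less than $n$. This bound is sharp for every $n\ge2$.**

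## I. Introduction

Polynomial optimization problems with symmetries usually have several global solutions. Calafiore, Novara and Possieri [1], building on [2], proposed to solve polynomial problems by exact minimization along random lines, and proved that the solution set $\mathcal A$ is asymptotically stable in probability. Their test case is a distance problem with twelve solutions. One of the reported runs comes close to one solution and then jumps to another. This raises the question of whether such jumps go on forever, or whether the method eventually selects a solution.

The available results do not answer this question. The analyses of random search in [3], [4], [5] and of random subspace search in [6] concern objective values, the distance from $\mathcal A$, or a unique minimizer. The Łojasiewicz theory of descent methods [7], [8] gives convergence to a point, but it requires the decrease of the objective to control the length of each step. Here a step of length one may yield an arbitrarily small decrease. Deterministic exact line search can fail to converge even for smooth convex functions [9]. The closest result we know concerns a different process: Wang and Zhu [10] give an integral test, with a dimension threshold, for infinitely many crossings of an annealed Langevin diffusion between two wells.

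The main objective of this paper is to answer the question for a class of problems that includes the distance from an infeasible point to a set with smooth algebraic boundary. In this class, the iterates converge almost surely if $\mathcal A$ has codimension at least three (Theorem 1). No second-order condition is needed, and $\mathcal A$ may be singular or disconnected. In codimension two, under quadratic growth, almost every run that does not hit $\mathcal A$ exactly keeps returning to every portion of its top-dimensional part (Theorem 2). We also treat nonconvex objectives and several active constraints when $\mathcal A$ is finite and a constraint qualification holds. There the threshold is on the growth order (Theorem 3 and Proposition 2).

The guiding idea is that the method jumps from $x$ to a better boundary point $y$ at a rate comparable to the Newtonian kernel $\|x-y\|^{2-n}$. On a set of dimension less than $n-2$, this kernel favors the shortest jumps. In dimension $n-2$, it gives the same weight to all scales.

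## II. Problem statement

### A. Notation

Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere of $\mathbb R^n$, $n\ge2$. Let $B(x,r)\doteq x+r\mathbb B$, and let $\|x\|_{\mathcal A}$ be the distance from $x$ to $\mathcal A$. Throughout, $q\doteq n-2$ and all sets are Borel. The letters $c,C$ denote positive constants that depend only on the problem. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

We use two standard facts.

- **Covering** [11, Ch. 5]. If $\mathcal A$ is semialgebraic of dimension $d$ and $0<\rho\le R$, then $\mathcal A\cap B(x,R)$ is covered by $C(R/\rho)^d$ balls of radius $\rho$, uniformly in $x$.
- **Conditional Borel–Cantelli lemma** [12, Ch. 12]. Almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities have infinite sum. Moreover, a nonnegative adapted series converges almost surely on the event that the series of its conditional expectations converges.

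### B. Problem statement

Given polynomials $f,h_1,\dots,h_m$, consider
$$\min f(x)\quad\text{with}\quad x\in\Omega\doteq\{x: h_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$
We assume that $\Omega\ne\emptyset$ and that the sublevel sets of $f$ in $\Omega$ are compact. Let $f^\star$ be the optimal value, $\mathcal A$ the solution set, $g\doteq f-f^\star$, and $d\doteq\dim\mathcal A$. We always assume that $d\le n-2$ and that the Mangasarian–Fromovitz condition holds on $\mathcal A$: at each $z\in\mathcal A$, some vector $w$ satisfies $\nabla h_i(z)^\top w<0$ for all active $i$.

The method of [1] starts at $x^0\in\Omega$ and sets
$$x^{k+1}\in\arg\min\{f(y): y\in\Omega\cap(x^k+\mathbb R s^k)\}.\tag{2}$$
The direction $s^k$ is a uniformly chosen coordinate direction if some coordinate move gains at least a fixed $\omega>0$. Otherwise it is *transverse*, that is, uniform on $\mathbb S$. Ties are broken by any measurable rule. Our goal is to decide whether $\{x^k\}$ converges.

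Almost surely $g(x^k)\downarrow0$, as in [1, Thm. 1]. Indeed, a coordinate step gains $\omega$ with probability at least $1/n$. Moreover, each set $\Omega\cap\{g<\varepsilon\}$ contains a ball, which a transverse line meets with probability bounded below.

Once $g(x^k)<\omega$, all steps are transverse. Since $d\le n-2$, a transverse line through $x$ almost surely misses $\mathcal A\setminus\{x\}$. Thus a run that is in $\mathcal A$ stays at the same point, and a run with $0<g(x^k)<\omega$ never enters $\mathcal A$. In the proofs we may therefore assume that $g(x^0)$ is as small as needed and that all $g(x^k)$ are positive.

For a step from $x=x^k$ to $x^+=x^{k+1}$, let $\mathbb P_x$ and $\mathbb E_x$ denote conditioning on the past, and define
$$t\doteq g(x),\qquad j\doteq\lfloor\log_2(1/t)\rfloor,\qquad r\doteq\|x^+-x\|,\qquad D\doteq\mathbb E_x\big[1-g(x^+)/t\big].$$
We call $j$ the *level* of the step. The expected relative decrease $D$ is used as follows.

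**Lemma 1.** *Suppose that each step of level $j$ carries a cost $Z\ge0$ with $\mathbb E_xZ\le\theta_jD$, where $\theta_j$ is deterministic. Then the expected total cost of these steps is at most $2\theta_j$.*

*Proof.* These steps have $t>2^{-j-1}$, and together they decrease $g$ by at most $2^{-j}$. Hence their values of $1-g(x^+)/t$ sum to at most $2$. □

## III. Estimates for a single step

Sections III–V use the following hypothesis.

**Assumption 1.** The objective $f$ is strongly convex. At each point of $\mathcal A$, $\nabla f\ne0$ and exactly one constraint is active, with nonzero gradient.

Near $\mathcal A$, the boundary of $\Omega$ is then an analytic hypersurface $\Sigma$, with surface measure $S$ and inner unit normal $\xi$. By the first-order optimality condition, $\nabla g^\top\xi\asymp1$ there. For feasible $x$ near $\mathcal A$, let $\bar x$ be its projection on $\Sigma$ and let $e\doteq\|x-\bar x\|$. Then $e\asymp g(x)-g(\bar x)\le t$. Define
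$$\Sigma_t\doteq\{y\in\Sigma:g(y)\le t\},\qquad V(t)\doteq S(\Sigma_t),\qquad \ell\doteq\log_2(1/t).$$

The next lemma describes how the mass of $\Sigma_t$ moves as $t$ decreases. The asymptotics of $V$, and the method used to derive it, are classical [13], [14].

**Lemma 2.** *There exist $\beta>0$, $\gamma\in(0,1/2]$, an integer $0\le\kappa\le n-2$, and a finite measure $\sigma$ on $\mathcal A$ with the following properties. Let*
$$M_t(E)\doteq t^{-\beta}S(\Sigma_t\cap E),\qquad \nu_t(E)\doteq S(\Sigma_t\cap E)/V(t).$$
*For all small $t$ and all sets $E$:*

*(a) $V(t)\asymp t^\beta\ell^\kappa$ and $\Sigma_t\subset\mathcal A+t^\gamma\mathbb B$. On $\Sigma_t$, the tangential gradient satisfies $g^{1-\gamma}\le\|\nabla_\Sigma g\|\lesssim\sqrt g$.*

*(b) $S\big(\Sigma_{2^{-\tau}t}\cap(E+\tau t^\gamma\mathbb B)\big)\gtrsim S(\Sigma_t\cap E)$ for $0<\tau\le1$.*

*(c) $M_t(E)\lesssim M_{t'}(E+t^\gamma\mathbb B)+t^\gamma$ for $0<t'\le t$.*

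*(d) $\nu_t(E)\lesssim\sigma(E+\ell^{-1/2}\mathbb B)+\ell^{-1/2}$, and the same holds with $\nu_t$ and $\sigma$ exchanged.*

*Proof.* Each claim remains true if $\gamma$ is decreased. The inclusion and the lower gradient bound in (a) are the Łojasiewicz inequalities [15]. The upper gradient bound holds because $g$ is smooth and nonnegative on $\Sigma$.

We use Hironaka's resolution theorem [13], [14, Thm. 2.3] in the following form. There are finitely many analytic maps $\pi:[0,1]^{n-1}\to\Sigma$, each injective off a null set, whose images cover a neighborhood of $\mathcal A$ in $\Sigma$. Up to positive analytic factors, $g\circ\pi$ equals $u^a=\prod_i u_i^{a_i}$ and the Jacobian of $\pi$ equals $u^{b-1}=\prod_iu_i^{b_i-1}$, with integers $a_i\ge0$, $b_i\ge1$. Near $\mathcal A$, the measure $S$ is thus comparable to the sum of the images of the measures $u^{b-1}du$, and we can work in one chart at a time.

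If $g(\pi(u))\le t$, then $u_i\lesssim t^{1/|a|}$ for some $i$ with $a_i>0$, where $|a|=\sum_i a_i$. Partition the points according to this index and multiply $u_i$ by $4^{-\tau}$. Since $\partial\log g/\partial\log u_i=a_i+O(u_i)\ge1/2$, this multiplies $g$ by at most $2^{-\tau}$. It changes the measure by a bounded factor and moves $\pi(u)$ by $O(\tau t^{1/|a|})$. This proves (b).

Let $\beta$ be the minimum of $b_i/a_i$ over all charts and indices. Call $u_i$ *dominant* if $b_i=\beta a_i$, and let $v$ collect the other coordinates. For some $\varepsilon>0$,
$$\int v^{b-1-(\beta+\varepsilon)a}\,dv<\infty.\tag{3}$$
Fix a small $\gamma_1>0$. If $g\le t$ and all dominant coordinates exceed $t^{\gamma_1}$, then $v^a\lesssim t^{1-\gamma_1|a|}$. By (3), these points have measure $O(t^{\beta+\varepsilon/2})$. At each remaining point, multiply a dominant coordinate $u_i\le t^{\gamma_1}$ by $(ct'/t)^{1/a_i}$, with $c$ small. The new point has $g\le t'$, it has moved by $O(t^{\gamma_1})$, and the measure is multiplied by $(ct'/t)^\beta$. This proves (c).

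Finally, consider a chart with $l\ge1$ dominant coordinates, and put $w_i=a_i\log(1/u_i)$ for each of them. For fixed $v$, the measure of $\{g\le t\}$ lies between constant multiples of integrals of the form
$$\int_{w\ge0,\ \sum w_i\ge\log(1/\alpha)}\exp\Big(-\beta\sum w_i\Big)\,dw,\qquad\alpha\asymp t/v^a.$$
Such an integral is $O(\alpha^\beta\ell^{l-1})$. By (3), the region $v^a<\sqrt t$ therefore contributes $O(t^{\beta+\varepsilon/3})$, as do the charts without dominant coordinates. Where $v^a\ge\sqrt t$, the integral is $\asymp\alpha^\beta\ell^{l-1}$. Only a fraction $O(\log\ell/\ell)$ of it comes from points with a dominant coordinate larger than $1/\ell$.

Let $\kappa+1$ be the largest value of $l$. Let $\sigma$ be the sum, over the charts attaining it, of the images of $v^{b-1-\beta a}dv$ under $v\mapsto\pi(0,v)$. Then $V(t)\asymp t^\beta\ell^\kappa$, the other charts carry a fraction $O(1/\ell)$ of $V(t)$, and (d) follows. □

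We now estimate the transition probabilities. The Jacobian used in part (c) is familiar from shake-and-bake sampling [16].

**Lemma 3.** *For all small $t$, the following hold.*

*(a) $D\gtrsim e/t$.*

*(b) $D\gtrsim\min\{1,Rt^{-\gamma}\}\,R^{-q}\,S(\Sigma_t\cap B(x,R))$ for $R\ge t$.*

*(c) For $E\subset\Sigma\setminus\{x\}$,*
$$\mathbb P_x(x^+\in E)\lesssim\int_{E\cap\Sigma_t}\frac{e+\|x-y\|^2}{\|x-y\|^n}\,dS(y).$$
*If $x^+\notin\Sigma$, then $r^2\lesssim t-g(x^+)$. Moreover, $\mathbb P_x(x^+\notin\Sigma,\ r\le\rho)\lesssim\rho$. In particular, for every set $E$,*
$$\mathbb P_x(x^+\in E,\ r\ge R)\lesssim R^{-q}S(\Sigma_t\cap E)\qquad\text{if }R\ge t^{1/4}.\tag{4}$$

*(d) There is $c_0>0$ with the following property. If $e\le c_0t$, $E\subset\Sigma_{t/4}$, and $t^{1/4}\le\|x-y\|\le R$ for all $y\in E$, then $\mathbb P_x(x^+\in E+\sqrt t\,\mathbb B)\gtrsim R^{-q}S(E)$.*

*Proof.* Write $\phi(\lambda)\doteq g(x+\lambda s)$. By strong convexity, $\phi''\ge\mu$ for a constant $\mu>0$.

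(a) A ball of radius $ce$ about $(x+\bar x)/2$ is feasible, and $g\le t-ce$ on it. The line meets this ball with probability $\gtrsim1$.

(b) Let $0<\Delta<t$ and $E\subset\Sigma_{t-\Delta}$. Let $L$ be the set of points on the short inner normal segments issuing from $E$ at which $t-\Delta\le g\le t-\Delta/2$. This layer is feasible, has thickness $\asymp\Delta$, and lies within $O(t)$ of $E$. We claim that
$$\mathbb P_x(\text{the line meets }L)\gtrsim\int_E(\|x-y\|+t)^{-q}\,dS(y).\tag{5}$$
Polar coordinates about $x$ give
$$\Delta\int_E(\|x-y\|+t)^{-q}dS(y)\lesssim\int_L\|x-z\|^{-q}dz\asymp\mathbb E_x\int_{x+\lambda s\in L}|\lambda|\,d\lambda.$$
Suppose that the line meets $L$, and let $H\doteq t-\min_{\mathbb R}\phi>0$. On $\{\phi\le t\}$ we have $|\lambda|\lesssim\sqrt H$. Since $|\phi'|\ge\sqrt{2\mu(\phi-\min\phi)}$, the set $\{t-\Delta\le\phi\le t\}$ has length
$$\lesssim\sqrt H-\sqrt{\max\{H-\Delta,0\}}\le\Delta/\sqrt H.$$
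The inner integral is therefore $O(\Delta)$, which proves (5).

Now apply Lemma 2(b) to $B(x,R)$ with $\tau=\min\{1,Rt^{-\gamma}\}$. Then (5), with $\Delta=(1-2^{-\tau})t$ and $E=\Sigma_{t-\Delta}\cap B(x,2R)$, gives (b).

(c) The map $y\mapsto(y-x)/\|y-x\|$ from $\Sigma\setminus\{x\}$ to $\mathbb S$ has Jacobian $|\xi(y)^\top(y-x)|/\|y-x\|^n$. Its numerator is at most $e+C\|y-\bar x\|^2\le e+4C\|y-x\|^2$. The area formula gives the first bound.

If $x^+\notin\Sigma$, then $x^+$ is interior to $\Omega$, so $\phi'$ vanishes there. Hence $t-g(x^+)\ge\mu r^2/2$ and $|\nabla g(x)^\top s|\lesssim r$. Since $\|\nabla g(x)\|\gtrsim1$, the next two claims follow. For (4), note that $r\ge t^{1/4}$ forces $x^+\in\Sigma$ and $e\lesssim r^2$.

(d) Use (5) with $\Delta=3t/4$. Suppose that $z=x+\lambda_1s\in L$, and orient $s$ so that $\lambda_1\ge t^{1/4}/2$. Strong convexity gives $\phi'(\lambda_1)\ge\mu\lambda_1/2-t/\lambda_1>0$. Hence $x^+=x+\lambda s$ with $\lambda\in[0,\lambda_1]$, and
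$$0\le\phi(\lambda)\le t-\mu\lambda(\lambda_1-\lambda)/2.$$
Thus $x^+$ is within $O(t^{3/4})$ of either $x$ or $z$. In the first case, the upper gradient bound of Lemma 2(a) gives
$$g(x^+)\ge g(\overline{x^+})\ge g(\bar x)-O(t^{5/4})\ge t-Ce-O(t^{5/4})>5t/8,$$
provided $c_0$ is small. This contradicts $g(z)\le5t/8$. So $x^+\in E+\sqrt t\,\mathbb B$. □

The next lemma is a version in expectation of the Łojasiewicz length estimate.

**Lemma 4.** *For small $t$ and $t^{\gamma/3}\le\rho\le1$,*
$$\mathbb E_x[r\,\mathbf 1_{\{r\le\rho\}}]\lesssim\rho jD,\qquad\mathbb P_x(r\ge\rho)\lesssim jD.$$

*Proof.* For the second bound, apply (4) and Lemma 3(b) to each of $O(j)$ dyadic shells about $x$.

For the first, we begin by showing that $D\gtrsim t^{2-\gamma}$. If $g(\bar x)<t/2$, this follows from Lemma 3(a). Otherwise $\|\nabla_\Sigma g(\bar x)\|\gtrsim t^{1-\gamma}$, so Taylor's formula gives $S(\Sigma_t\cap B(\bar x,t))\gtrsim t^{n-1}$. Lemma 3(b) with $R=t+e$ then gives the bound.

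By Lemma 3(c), the steps ending on $\Sigma$ contribute at most
$$C\int_{\Sigma_t\cap B(x,\rho)}\big(e\|x-y\|^{1-n}+\|x-y\|^{1-q}\big)\,dS(y).$$
The first term gives $O(e\log(1/e))\lesssim ej+t^2\lesssim t^\gamma jD$. In the second term, the ball $B(x,t)$ gives $O(t^2)\lesssim t^\gamma D$. Each of the remaining $O(j)$ dyadic shells, of radius $R$, gives $O(\max\{R,t^\gamma\}D)\lesssim\rho D$ by Lemma 3(b).

Consider finally the steps ending off $\Sigma$, and use Lemma 3(c) again. Those with $r\le t^{1-\gamma/3}$ contribute $O(t^{2-2\gamma/3})\lesssim t^{\gamma/3}D$. The others satisfy $r\lesssim(t-g(x^+))/t^{1-\gamma/3}$, so they also contribute $O(t^{\gamma/3}D)$. □

## IV. Convergence in codimension at least three

In this section $d\le n-3$, that is, $q\ge d+1$. Let $\eta\doteq\gamma/(30n)$, and call a step *long* if $r\ge2^{-\eta j}$. We first show that a long step lands where the mass of $\Sigma_t$ is so concentrated that the iterates stay nearby for exponentially many levels.

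**Proposition 1.** *Let Assumption 1 hold, let $d\le n-3$, and put $\delta\doteq\eta/(8n)$. Almost surely:*

*(a) For all large $J$, at most $J^3$ long steps have level $J$, and the steps of level at least $J$ that are not long have total length at most $J^42^{-\eta J}$.*

*(b) For all but finitely many pairs of consecutive long steps, with levels $j\le j'$, either $j'\ge2^{\delta j}$ or the second step has length at most $2^{-\delta j}$.*

*Proof.* By Lemmas 1 and 4, the two quantities in (a) have expectations $O(J)$ and $O(J2^{-\eta J})$. Markov's inequality and the Borel–Cantelli lemma give (a).

For (b), we measure concentration by
$$W_\rho(x,t)\doteq\sup_{R\ge\rho}R^{-q}M_t(B(x,R)).$$
For $t^\gamma\le\rho\le1$, Lemmas 2(a) and 3(b) give
$$1\lesssim W_\rho(x,t)\lesssim\rho^{-q}\ell^\kappa,\qquad D\gtrsim t^\beta W_\rho(x,t).\tag{6}$$
Let $J$ be a large power of two, and put $\rho_i\doteq2^{-(6-i)\eta J}$ for $i=0,1,2,3$. For $t\le2^{-J}$ we have $t^{\gamma/3}\le\rho_0/J^4$ and $t^\gamma\rho_0^{-q}=o(1)$. Hence Lemma 2(c) and the lower bound on $W_\rho$ yield
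$$W_{\rho_i}(x',t')\gtrsim W_{\rho_i}(x,t)\qquad\text{if }\|x'-x\|\le\rho_i,\quad t'\le t\le2^{-J}.\tag{7}$$

The *window* consists of the steps with level in $[J,4J)$. Let $N_i$ count its steps with $r>\rho_i/J^4$. We claim that, with probability $1-O(1/J)$, the following hold for all $i$:

1. $N_0\le J^3$.
2. The steps of the window not counted by $N_i$ have total length at most $\rho_i$.
3. Every step of the window with $r\ge\rho_i$ satisfies $W_{\rho_i}(x^+,t)\ge J^{-3}(r/\rho_i)W_{\rho_i}(x,t)$.

The first two follow from Lemmas 1 and 4 and Markov's inequality. For the third, write $\rho=\rho_i$ and $W=W_\rho(x,t)$. For $R\in\{\rho,2\rho,4\rho,\dots\}$, a violating step with $R\le r<2R$ ends in
$$E_R\doteq\{y\in B(x,2R):M_t(B(y,\rho))<2J^{-3}(R/\rho)\rho^qW\}.$$
By Lemma 2(a) and the covering bound, $\Sigma_t\cap B(x,2R)$ is covered by $O((R/\rho)^d)$ sets of diameter at most $\rho$. Hence
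$$M_t(E_R)\lesssim J^{-3}(R/\rho)^{d+1}\rho^qW\le J^{-3}R^qW,$$
where we used $q\ge d+1$. By (4) and (6), such a violation has probability $O(J^{-3}D)$. There are $O(J)$ relevant radii and $3J$ levels, so Lemma 1 proves the claim. Almost surely, then, properties 1–3 hold for all large powers of two $J$.

Let $w_i(k)\doteq\log_2W_{\rho_i}(x^k,g(x^k))$, and let $r_l$ be the length of step $l$. If the steps $k,\dots,k'-1$ lie in the window, then
$$w_i(k')-w_i(k)\ge\sum_{l=k}^{k'-1}\max\{\log_2(r_l/\rho_i),0\}-C(N_i+1)\log J.\tag{8}$$
To see this, split these steps into at most $N_i$ counted steps and at most $N_i+1$ runs of uncounted steps. Apply (7) to each run and to each counted step shorter than $\rho_i$. Apply property 3, followed by (7), to the other counted steps.

By (6), $w_i$ ranges over an interval of length $O(J)$ while the level is in $[J,4J)$. Each step counted by $N_{i+1}$ contributes at least $\eta J/2$ to the sum in (8). Applying (8) to all steps of the window but the last, we obtain
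$$N_{i+1}\lesssim1+(N_i+1)J^{-1}\log J.$$
Starting from $N_0\le J^3$, three iterations give $N_3\lesssim\log^3J$.

Now take a long step of level $j\in[J,2J)$. Its length is at least $2^{\eta J}\rho_3$. By (8), $w_3\ge\eta J-O(\log^4J)$ at all later iterates, up to and including the first one beyond the window. If the next long step comes later still, then by (a) the iterates move by at most $(4J)^42^{-4\eta J}\le\rho_3$ in the meantime, and (7) applies. In either case, at the start of the next long step,
$$W_{t^\gamma}(x,t)\ge W_{\rho_3}(x,t)\ge2^{\eta J/2}\ge2^{\eta j/4}.$$

Finally, by (4), (6) and Lemma 2(a), a step of level $j'$ is long and satisfies $r^q\ge(j')^{\kappa+2}/W_{t^\gamma}(x,t)$ with probability $O((j')^{-2}D)$. By Lemma 1, only finitely many steps do so. Therefore the next long step eventually satisfies $r^q\le(j')^n2^{-\eta j/4}$. If $j'<2^{\delta j}$, this gives $r\le2^{-\eta j/(8q)}\le2^{-\delta j}$. □

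Proposition 1 still allows large jumps after very long delays, because the factor $\ell^\kappa$ may eventually outweigh the local concentration. The proof of the main theorem controls these jumps by means of $\sigma$.

**Theorem 1.** *Let Assumption 1 hold and let $\dim\mathcal A\le n-3$. Then, for every $x^0\in\Omega$, almost surely*
$$\sum_k\|x^{k+1}-x^k\|<\infty.$$
*In particular, $x^k$ converges to a single point of $\mathcal A$.*

*Proof.* By Proposition 1(a), only the long steps need attention. Call a long step *late* if its level is at least $2^{\delta j}$, where $j$ is the level of the previous long step. Call a step of level $j$ *big* if $r\ge j^{-1/(16q)}$. We take the initial level so large that big steps are long and $2^{\delta j}\ge2j$ throughout.

The levels of successive late steps at least double, so the lengths of the late steps that are not big are bounded by a geometric series. Together with Proposition 1, this gives the following property, almost surely and for all large $J$:

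(∗) The steps after a long step of level $J$, except those that are both late and big, have total length at most $2^{-cJ}$.

It remains to sum the lengths of the steps that are both late and big.

*Step 1: typical landing points.* Let $b_j\doteq j^{-1/4}$ and
$$T_j\doteq\{y:\sigma(B(y,b_j))\ge b_j^{d+1/2}\}.$$
Every $z$ within $j^{-1/2}$ of the complement of $T_j$ has $\sigma(B(z,b_j/2))<b_j^{d+1/2}$. By the covering bound, such points have total $\sigma$-measure $O(b_j^{1/2})$. Lemma 2(d) then gives
$$\nu_{t'}(\mathbb R^n\setminus T_j)\lesssim j^{-1/8}\qquad\text{for all }t'\le2^{-j}.\tag{9}$$
Call a long step of level $j$ a *renewal* if it ends in $T_j+b_j\mathbb B$. By (4) and (9),
$$\mathbb P_x(\text{big, not a renewal})\lesssim j^{-1/16}V(t).\tag{10}$$

*Step 2: the probability of a renewal.* Call a step *ordinary* if its starting point satisfies $e\le c_0t$ and $\nu_t(B(x,2^{1-\eta j}))\le2^{-\eta j/2}$. At any other step, Lemma 3(a) or 3(b) gives $V(t)\lesssim2^{-cj}D$. By (4), a step is big with probability $O(j^{1/16}V(t))$. Hence, by Lemma 1, almost surely all but finitely many big steps are ordinary.

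At an ordinary step, apply Lemma 3(d) to
$$E\doteq(\Sigma_{t/4}\cap T_j)\setminus B(x,2^{1-\eta j}).$$
A step ending in $E+\sqrt t\,\mathbb B$ is a renewal. Since $V(t/4)\asymp V(t)$, (9) shows that $\nu_{t/4}(E)=1-O(j^{-1/8})$. Thus
$$\mathbb P_x(\text{renewal})\gtrsim V(t).\tag{11}$$

Suppose in addition that $j\ge2^{\delta J}$, with $J$ large, and that $\|x-y\|\le2b_J$ for some $y\in T_J$. Then $j^{-1/8}$ is negligible compared with $b_J^{d+1/2}$. Lemma 2(d) therefore gives $\nu_{t/4}(E\cap B(y,2b_J))\gtrsim b_J^{d+1/2}$. Lemma 3(d), with $R=4b_J$, yields
$$\mathbb P_x(\text{renewal})\gtrsim b_J^{d+1/2-q}V(t)\ge J^{1/8}V(t).$$
Comparing with (4), we obtain in this case
$$\mathbb P_x\big(r\ge J^{-1/(16q)}\big)\lesssim J^{-1/16}\,\mathbb P_x(\text{renewal}).\tag{12}$$

*Step 3: summation.* After a renewal of level $J$, its *wait* consists of the subsequent steps of level at least $2^{\delta J}$, up to and including the next renewal. A wait may be empty or infinite. The steps up to and including the first renewal form an initial wait. Since renewals are long, every late step belongs to a wait.

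Whether a step belongs to a given wait is known before the step is taken, and a wait contains at most one renewal. Hence, given the past at its start, the sum of $\mathbb P_x(\text{renewal})$ over a wait has expectation at most one. By (10), (11) and the first part of Step 2, each wait almost surely contains finitely many big steps.

Number the nonempty waits after the initial one by $i=1,2,\dots$, and let $J_i$ be the level of the renewal that precedes wait $i$. Then $J_{i+1}\ge2^{\delta J_i}\ge2J_i$, so $J_i\ge2^i$. Consider two events.

- Wait $i$ contains an ordinary big step that is not a renewal. By (10) and (11), this has conditional probability $O(2^{-\delta J_i/16})$.
- Wait $i$ contains an ordinary step that starts in $T_{J_i}+2b_{J_i}\mathbb B$ and has length at least $J_i^{-1/(16q)}$. By (12), this has conditional probability $O(J_i^{-1/16})$.

Both bounds are $O(2^{-i/16})$, so almost surely neither event occurs for large $i$. For large $i$, the only step of wait $i$ that can be big is therefore its closing renewal.

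The preceding renewal ended in $T_{J_i}+b_{J_i}\mathbb B$. By (∗), the iterates move by at most $2^{-cJ_i}\le b_{J_i}$ between the two renewals. Thus the closing renewal starts in $T_{J_i}+2b_{J_i}\mathbb B$. If it is big, then it is ordinary, and its length is less than $J_i^{-1/(16q)}\le2^{-i/(16q)}$. These bounds are summable. □

## V. Recurrence in codimension two

The next theorem shows that the dimension bound of Theorem 1 cannot be improved.

**Theorem 2.** *Let Assumption 1 hold, let $\dim\mathcal A=n-2$, and suppose that $g(x)\ge c\|x\|_{\mathcal A}^2$ for all feasible $x$ near $\mathcal A$. Almost surely, if the iterates never enter $\mathcal A$, then every point at which $\mathcal A$ has local dimension $n-2$ is a cluster point of $\{x^k\}$. If $0<g(x^0)<\omega$, the iterates almost surely never enter $\mathcal A$.*

*Proof.* The last claim was shown in Section II. Quadratic growth and the covering bound give $S(\Sigma_\tau\cap B(x,R))\lesssim R^q\min\{R,\sqrt\tau\}$. Summing over dyadic shells in Lemma 3(c), we find, for $x\in\Sigma$ and $\tau<t$,
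$$\mathbb P_x(x^+\in\Sigma_\tau)\lesssim\sqrt\tau\log(1/\tau).$$
Let $F\doteq\log\log(1/g)$. For $x\in\Sigma$,
$$\mathbb E_x\big[(F(x^+)-F(x))\mathbf 1_{\{x^+\in\Sigma\}}\big]=\int_0^t\frac{\mathbb P_x(x^+\in\Sigma_\tau)}{\tau\log(1/\tau)}\,d\tau\lesssim\sqrt t.\tag{13}$$
Lemma 3(c) also gives $\mathbb P_x(x^+\notin\Sigma)\lesssim\sqrt t$, whether or not $x\in\Sigma$.

We claim that, almost surely,
$$\sum_{k:\,x^k\in\Sigma}\sqrt{g(x^k)}=\infty.\tag{14}$$
On the event that this sum is finite, the iterates leave $\Sigma$ only finitely often. Every step ends on $\Sigma$ with probability at least $1/2$, so they eventually remain on $\Sigma$. By (13), $F(x^k)$ is then bounded. This contradicts $g(x^k)\to0$ and proves (14).

Let $U$ be an open ball with rational center and radius that contains a point $z$ at which $\mathcal A$ has local dimension $n-2$. Choose $\varepsilon>0$ with $B(z,2\varepsilon)\subset U$. The ball $B(z,\varepsilon/2)$ contains a smooth $(n-2)$-dimensional piece of $\mathcal A$, and $g\lesssim\|\cdot\|_{\mathcal A}^2$ on $\Sigma$. Hence $S(\Sigma_{t/4}\cap B(z,\varepsilon))\ge c_U\sqrt t$ for small $t$, with $c_U>0$.

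By Lemma 3(d), $\mathbb P_x(x^+\in U)\gtrsim c_U\sqrt t$ for $x\in\Sigma\setminus U$ and small $t$. In view of (14), the iterates almost surely visit $U$ infinitely often. There are countably many such balls, so the theorem follows. □

**Corollary 1.** *Let $n\ge3$ and $\dim\mathcal A\le n-2$. Suppose that Assumption 1 and quadratic growth hold, and that $0<g(x^0)<\omega$. Then $\{x^k\}$ converges with probability one if $\dim\mathcal A\le n-3$, and with probability zero otherwise.*

## VI. Isolated solutions of general problems

We now drop Assumption 1 and keep only the hypotheses of Section II.

**Theorem 3.** *Let $\mathcal A$ be finite. Suppose that, for some $0<p<n$, one has $g(x)\ge c\|x\|_{\mathcal A}^p$ for all feasible $x$ near $\mathcal A$. Then, for every $x^0\in\Omega$, the sequence $\{x^k\}$ converges almost surely.*

*Proof.* For small $t$, the set $\Omega\cap\{g\le t\}$ splits into parts $K_z(t)\subset B(z,Ct^{1/p})$, $z\in\mathcal A$. Each has positive volume, by the constraint qualification. A positive volume in a bounded one-parameter semialgebraic family is asymptotic to a constant times a power of $t$ times a power of $\log(1/t)$ [17]. Thus $\operatorname{vol}K_z(t)=t^{\beta_z+o(1)}$ for some $\beta_z$.

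Let $x\in K_z(t)$. Polar coordinates about $x$ show that the line meets $K_z(t/2)$ with probability $\gtrsim t^{-n/p}\operatorname{vol}K_z(t/2)$. Hence $D\ge t^{\beta_z-n/p+o(1)}$.

Let $z'\in\mathcal A\setminus\{z\}$. A large multiple $w$ of the Mangasarian–Fromovitz vector at $z'$ satisfies
$$K_{z'}(t)+t\mathbb B+tw\subset K_{z'}(Ct).$$
A line that meets $K_{z'}(t)$ meets $K_{z'}(t)+t\mathbb B$ in a set of length at least $t$, at distance $\asymp1$ from $x$. Therefore
$$\mathbb P_x(x^+\in K_{z'}(t))\lesssim t^{-1}\operatorname{vol}K_{z'}(Ct)=t^{\beta_{z'}-1+o(1)}.$$
If $\beta_{z'}\ge\beta_z$, this is at most $t^{n/p-1+o(1)}D$. By Lemma 1, only finitely many such jumps occur. Every other jump strictly decreases the exponent $\beta_z$, which takes finitely many values. So the jumps stop, and $x^k$ converges. □

In particular, quadratic growth at finitely many solutions suffices whenever $n\ge3$. The condition $p<n$ is sharp in every dimension.

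**Proposition 2.** *For integers $n\ge2$ and $p\ge1$, consider*
$$\min\ x_1^p+\dots+x_{n-1}^p+x_n^2\quad\text{with}\quad x_n^2\ge1,\quad x_1,\dots,x_{n-1}\ge0,\tag{15}$$
*and let $0<g(x^0)<\omega$. If $p<n$, the iterates converge almost surely. If $p\ge n$, almost surely both solutions $(0,\dots,0,\pm1)$ are cluster points.*

*Proof.* The hypotheses of Section II hold and $g\gtrsim\|\cdot\|_{\mathcal A}^p$ on $\Omega$ near $\mathcal A$, so the first claim follows from Theorem 3. Let $p\ge n$, and let $t$ be small and $x_n\ge1$. We use three estimates.

First, with probability $\gtrsim1$, the direction has $s_n\le-1/2$ and $s_i\ge0$ for $i<n$. Along such a direction, $g$ decreases and the point remains feasible down to the plane $\Pi\doteq\{x_n=1\}$. Hence $x^+\in\Pi$ or $x_n^+\le-1$.

Second, if $x\in\Pi$ and $x_n^+\ge1$, then
$$x_n^+-1\le\sum_{i<n}\big(x_i^p-(x_i^+)^p\big)\lesssim t^{1-1/p}r.$$
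A nonzero move of this kind requires $|s_n|\lesssim t^{1-1/p}$, which has probability $O(t^{1-1/p})$.

Third, from $x\in\Pi$, the line meets $\Omega\cap\{x_n=-1,\ g\le t/2\}$ with probability $\gtrsim t^{(n-1)/p}\ge t^{1-1/p}$. Such a line has $|s_n|\ge1/2$, so the second estimate forces $x_n^+\le-1$.

Suppose that $x_n^k\ge1$ for all large $k$. By the first estimate, the iterates lie on $\Pi$ infinitely often. Since $0<g(x^k)\to0$, they make infinitely many nonzero moves from $\Pi$. The second estimate gives $\sum_{k:\,x^k\in\Pi}g(x^k)^{1-1/p}=\infty$. The third then gives infinitely many jumps to $\{x_n\le-1\}$, a contradiction. The other solution is treated symmetrically. □

For even $p$, the same proof works without the sign constraints in (15). Taking $p\ge n\ge3$ shows that strong convexity cannot be weakened to strict convexity in Theorem 1.

## VII. Examples

The test problem of [1] is to minimize $\|x\|^2$ in $\mathbb R^3$ subject to
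$$h(x)=10P(x)-\|x\|^6+1\le0,\qquad P(x)=x_3^6-3x_1^2x_2^2x_3^2+x_1^2x_2^4+x_1^4x_2^2.$$
The Motzkin form $P$ is nonnegative, so $\mathcal A$ consists of its twelve zeros on $\mathbb S$. At these points $\nabla h(x)^\top x=-6$, so Assumption 1 holds. Since $\dim\mathcal A=0=n-3$, Theorem 1 applies. Thus the jumps observed in [1] almost surely occur only finitely often, and the method selects one of the twelve solutions. Theorem 3 would not suffice here, because $g\asymp x_3^6$ along the boundary curve $x_2=0$ near $(1,0,0)$.

Next, minimize $\|x\|^2$ subject to $x_1^2+x_2^2\ge1$. In every dimension $n\ge3$, the solution set is the same unit circle, Assumption 1 holds, and $g\ge\|\cdot\|_{\mathcal A}^2$ on $\Omega$. Let $0<g(x^0)<\omega$. For $n=3$, the iterates almost surely cluster at every point of the circle. For $n\ge4$, they almost surely converge to one point along a path of finite length.

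## VIII. Conclusions

We have shown that, under Assumption 1, the method of [1] almost surely selects a single minimizer when the solution set has codimension at least three. In codimension two with quadratic growth, almost every run that does not hit the solution set clusters on its whole top-dimensional part. For finitely many solutions of a general problem satisfying the hypotheses of Section II, every growth order below $n$ guarantees convergence, and order $n$ does not.

These results concern exact line minimization with no stopping rule. Two cases remain open: codimension two under Assumption 1 without quadratic growth, and continua of solutions at which several constraints are active.
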